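# Integer Instances of the Number Partitioning Problem and the Gaussian Heuristic for Random Sign Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integer instances of the number partitioning problem for which $\lfloor\alpha N\rfloor$ prescribed, independent random partitions of $N$ entries are all perfect. Here $0<\alpha<1$ is fixed and the signs have mean $m/\sqrt N$. These instances form the integer kernel of a random sign matrix. We prove that this lattice obeys the Gaussian heuristic at the scale $N^\gamma$, $\gamma=\alpha/[2(1-\alpha)]$, where its first points appear. That is, volume over covolume predicts the number of its points in a non-random convex set of that scale up to a subexponential factor, provided the set contains a cube of comparable size centred on the real kernel. Below the capacity $\alpha_c(m)$ of real instances, this expresses the smallest mean entry of a positive integer instance, to within a factor $1+o(1)$, in terms of the entropy of the real instances. With entries at most $N^\nu$, the capacity is $\min\{\alpha_c(m),2\nu/(1+2\nu)\}$. We also find the asymptotic length of the shortest integer solution, which gives the sharp form of Siegel's lemma for these matrices.

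## I. INTRODUCTION

The typical behaviour of an optimization problem is usually studied by drawing an instance at random and asking for its solutions. Gardner's work on neural networks [1] suggests the reverse experiment: draw the solutions, and ask which instances admit them. Ferreira and Fontanari [2] carried this out for the number partitioning problem (NPP). A partition $s\in\{-1,1\}^N$ is *perfect* for the instance $a=(a_1,\dots,a_N)$ if $s\cdot a=0$. They computed by the replica method the volume of the positive real instances for which $\alpha N$ random partitions are perfect, and found that such instances exist up to

$$\alpha_c(m)=\mathbb P(z>\Delta),\qquad \Delta=m^2\,\mathbb E(z-\Delta)_+ . \tag{1}$$

Here $z$ is standard normal and $m$ measures the unbalance of the partitions. In particular $\alpha_c(0)=1/2$.

The NPP, however, is a problem about integers. Its phase transition is controlled by the number of bits of the entries [3,4], and the cryptographic applications mentioned in [2] need entries of bounded size. We therefore ask how large the integers must be in order to encode $\alpha N$ prescribed perfect partitions. Rounding a real instance does not help, since it destroys the equations.

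Fix $0<\alpha<1$ and $m\ge0$, and let $P=\lfloor\alpha N\rfloor$. The partitions $s^1,\dots,s^P$ are the rows of a matrix $S$ of independent signs with mean $\mu=m/\sqrt N$. Put

$$E=\ker S,\qquad \Lambda=E\cap\mathbb Z^N,\qquad k=N-P,\qquad \gamma=\frac{\alpha}{2(1-\alpha)} .$$

For $K\subset\mathbb R^N$ let $\mathcal N(K)$ be the number of nonzero points of $\Lambda$ in $K$, and set

$$V(K)=\frac{\operatorname{vol}_k(K\cap E)}{D},\qquad D=2^{1-P}\sqrt{\det SS^{T}} .$$

We shall see that $D$ is typically the covolume of $\Lambda$. The statement $\mathcal N\approx V$ is known as the Gaussian heuristic.

**Theorem 1.** *There is $\eta=\eta(\alpha)>0$ with the following property for large $N$. Let $K\subset\mathbb R^N$ be a non-random convex set within Euclidean distance $N^{\gamma+1/2+\eta}$ of the origin. With probability at least $1-\exp(-N^\eta)$, if $K$ contains a cube $x_*+[-N^{\gamma-\eta},N^{\gamma-\eta}]^N$ for some $x_*\in E$, then*

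$$e^{-N^{1-\eta}}V(K)-1\ \le\ \mathcal N(K)\ \le\ e^{N^{1-\eta}}V(K). \tag{2}$$

The set $K$ need not be symmetric, and $V(K)$ is the volume for the given sample, not its average. Both points matter for positive instances. Let $K_+=\{a\ge0:\sum_j a_j\le N\}$, and let

$$\Phi_N=\frac1N\ln\int_{K_+}\prod_{l=1}^P\delta\Big(\frac{s^l\cdot a}{\sqrt N}\Big)\,da=\frac1N\ln\frac{N^{P/2}\operatorname{vol}_k(K_+\cap E)}{\sqrt{\det SS^T}}$$

be the entropy of the real instances.

**Theorem 2.** *The following statements hold with probability tending to one.*

*(a) If $\alpha<\alpha_c(m)$, then $\Phi_N=O(1)$, and the least mean entry of a positive integer instance making all $P$ partitions perfect is*

$$R_{\min}=\big(1+O(N^{-\eta})\big)\,\big(2^{\alpha}e^{\Phi_N}\big)^{-1/(1-\alpha)}\,N^{\gamma}. \tag{3}$$

*(b) Fix $\nu>0$. Such an instance with all entries at most $N^\nu$ exists if $\alpha<\min\{\alpha_c(m),\,2\nu/(1+2\nu)\}$, and does not exist if $\alpha$ exceeds this minimum.*

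*(c) For every $0<\alpha<1$, the shortest nonzero vector of $\Lambda$ has Euclidean length*

$$(1+o(1))\,\sqrt{\frac N{2\pi e}}\,\Big(\frac N{4e}\Big)^{\gamma}. \tag{4}$$

The closest earlier results are of three kinds. Siegel's lemma, in the form of Bombieri and Vaaler [5], produces solutions with entries $O(N^\gamma)$, but it controls neither their signs nor the optimal constant. Baker and Masser [6] proved it sharp in order of magnitude for most systems of fixed dimensions and large coefficients. For discrete Gaussian matrices, upper bounds on the last minimum and the smoothing parameter of the kernel lattice are given in [7,8]. Fourier and second moment methods give solutions with bounded entries when $N$ is at least of order $P\log P$ [9,10]. Other models of random integer programs are treated in [11,12]. We know of no earlier result that locates the first positive solution when $P$ is proportional to $N$, even up to a constant factor.

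Several ideas in the proof are borrowed. Lemma 2 adapts the least common denominator method of Rudelson and Vershynin [13]. The use of fresh columns to eliminate a short list of bad characters follows Nguyen and Wood [14]. Gaussian smoothing of lattices comes from [15,16].

The paper is arranged as follows. In Sec. II we prove Theorem 1. The upper bound comes from a first moment in which only a few columns of $S$ are averaged, so that the geometry of $E$ stays frozen. That bound then controls the dual lattice, and Poisson summation turns it into the lower bound. In Sec. III we deduce Theorem 2. Section IV contains some remarks, including a link with lattice cryptography.

## II. LATTICE APPROACH

We use the parameters

$$M=N^\gamma,\quad b=\frac{\min(\gamma,1)}{200},\quad \delta=\frac{(1-\alpha)b}{200},\quad \varepsilon=N^{-2b},\quad \lambda=N^{1-b},\quad r_0=MN^{1/2-9b},$$

and prove Theorem 1 with $\eta=\delta/2$. Note that $M^k=N^{P/2}e^{o(N)}$. Positive constants $c,C$ depend only on $\alpha$ and $m$. We write "whp" for "with probability at least $1-\exp(-N^\delta)$". Only polynomially many such events will be intersected.

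The Euclidean norm is $|\cdot|$, its unit ball is $B$, and $Q=[-1,1]^N$. The distance from $t$ to $\mathbb Z$ is $\|t\|$, the distance from a vector $x$ to the integer vectors is $d(x)$, and $\mathrm e(t)=e^{2\pi it}$. Volumes are taken in the subspace at hand.

A set of columns is denoted by $J$ and its complement by $I$. The objects $E_I,\Lambda_I,D_I$ belong to the submatrix $S_I$. We regard $E_I$ as the subspace $\{x_J=0\}$ of $E$, and write $\Pi,\Pi_I$ for the orthogonal projections onto $E,E_I$.

Up to the end of Sec. II C we use only that $P=\alpha N+O(N^{1-\delta})$ and $0\le\mu\le m/\sqrt N$. Those results therefore apply also after $O(N^{1-\delta})$ columns are deleted, which changes the powers of $N$ by factors $1+o(1)$.

**Lemma 1.** *There is $c_1>0$ such that whp the following hold for all $J$ with $|J|\le c_1N$:*

1. *$|Sx|\le C\sqrt N|x|$ for all $x$;*
2. *$|Sx|\ge c\sqrt N|x|$ if $x$ is supported in $J$;*
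3. *$|S_I^T\theta|\ge c\sqrt N|\theta|$ for all $\theta\in\mathbb R^P$;*
4. *every $y\in\mathbb R^P$ equals $S_Iz$ for some $z$ with $|z|_\infty\le C|y|/N$.*

*Proof.* If $n'/n$ is bounded below by a constant greater than one, the singular values of an $n'\times n$ matrix of unbiased signs lie in $[c\sqrt{n'},C\sqrt{n'}]$ except with probability $e^{-cn'}$ [13]. For $\mu=0$, a union bound over $J$ gives 1–3 when $c_1$ is small.

In general, obtain $S$ from an unbiased matrix $G$ by resetting each entry to $1$ with probability $\mu$. Then

$$S=G+\mu\mathbf 1\mathbf 1^T+X, \tag{5}$$

where $X$ has independent, centred, bounded entries of variance at most $2\mu$. By the matrix Bernstein inequality [17], its operator norm is at most $N^{1/3}$ except with probability $e^{-cN^{1/6}}$. Moreover $(G+\mu\mathbf 1\mathbf 1^T)x=[G\,|\,\mathbf 1](x,\mu\sum_jx_j)$, and multiplying the rows of $[G\,|\,\mathbf 1]$ by random signs makes it unbiased. The same applies to the transpose, so 1–3 follow.

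For 4, halve $c_1$ and discard the $\lfloor c_1N\rfloor$ largest coordinates of $S_I^T\theta$. The others are at most $C|\theta|$ in modulus by 1, and have norm at least $c\sqrt N|\theta|$ by 3. Hence $|S_I^T\theta|_1\ge cN|\theta|$. The left side is the support function of $S_I[-1,1]^I$. ∎

Items 1 and 3 imply

$$|x-\Pi_Ix|\le C|x_J|\quad(x\in E),\qquad D_I\le D\le C^{|J|}D_I . \tag{6}$$

For the second estimate, note that $(D/D_I)^2=\det(1+S_J^T(S_IS_I^T)^{-1}S_J)$.

### A. Arithmetic of the instances

A random sign $\zeta$ of mean $\tau$ satisfies

$$|\mathbb Ee^{i\pi t\zeta}|^2=1-(1-\tau^2)\sin^2\pi t. \tag{7}$$

So a random row $s$ has $|\mathbb Ee^{i\pi ts\cdot v}|\le e^{-c\,d(tv)^2}$. Suppose that $|v|\le MN$, that $T\le1$, and that

$$d(tv)\ge c\min(t|v|,N^\delta)\qquad(0\le t\le T). \tag{8}$$

Esseen's inequality then gives

$$\sup_x\mathbb P\big(|s\cdot v-x|\le1/T\big)\le\frac CT\int_{-T}^Te^{-c\,d(tv)^2}dt\le\frac{C}{T|v|}. \tag{9}$$

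**Lemma 2.** *Whp every nonzero $v\in\Lambda$ with $|v|\le MN^{1/2+4\delta}$ satisfies $\mathbb P(s\cdot v=0)\le N^{b/20}/(M\sqrt N)$, where $s$ is an independent row.*

*Proof.* Put $\kappa=\delta/(1-\alpha)=b/200$. We first show that whp

$$\text{no }p\in\mathbb Z^N\text{ has } N^{1/4}\le|p|\le MN^{1/2-\kappa}\text{ and }|Sp|\le N^{1/2+\delta}. \tag{10}$$

Assume the conclusions of Lemma 1, and let $p$ be a shortest counterexample. An integer vector has at most $|p|^2$ nonzero entries, so item 2 forces $|p|^2\ge c_1N$. For $t\le N^{-\delta}$ let $p'$ be an integer vector nearest to $tp$. Then

$$|p'|\le2t|p|<|p|,\qquad |Sp'|\le t|Sp|+C\sqrt N\,d(tp).$$

If $|p'|\ge N^{1/4}$, minimality gives $|Sp'|>N^{1/2+\delta}$, and so $d(tp)\ge cN^\delta$. Otherwise item 2 gives $|p'|\le o(t|p|)+C\,d(tp)$, and so $d(tp)\ge ct|p|$. Thus $p$ satisfies (8) with $T=N^{-\delta}$, which is a condition on $p$ alone.

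For a fixed $p$ with this property, (9) gives $\mathbb E\exp[-(s\cdot p)^2N^{-2\delta}]\le CN^\delta/|p|$. Hence $|Sp|\le N^{1/2+\delta}$ has probability at most $e^N(CN^\delta/|p|)^P$. For $R\ge\sqrt{c_1N}$ there are at most $(CR/\sqrt N)^N$ integer vectors with $R\le|p|\le2R$. Each dyadic shell therefore contributes at most

$$C^N\big(R/(M\sqrt N)\big)^kN^{\delta P}\le C^NN^{-\kappa k+\delta P}\le e^{-N}.$$

This proves (10).

Now let $v$ be as in the statement. By (10) and item 2, $|v|\ge MN^{1/2-\kappa}$. For $t\le T=\frac12N^{-\kappa-4\delta}$, an integer vector $p$ nearest to $tv$ has $|p|\le MN^{1/2-\kappa}$ and $|Sp|\le C\sqrt N\,d(tv)$. Using (10) if $|p|\ge N^{1/4}$, and item 2 otherwise, we obtain (8). The lemma follows from (9), since $2\kappa+4\delta<b/20$. ∎

Call an entry *light* if its modulus is at most $MN^b$, and let $\mathcal T=[N^{-2b}/M,\,1/2]$. An integer vector is *primitive* if its entries have no common factor.

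**Lemma 3.** *Whp every primitive $v\in\Lambda$ with $|v|\le MN^{1/2+4\delta}$ satisfies*

$$\sum_{v_j\ \mathrm{light}}\|tv_j\|^2\ge N^{1-13b}\qquad\text{for all }t\in\mathcal T .$$

*Proof.* We first show that whp all such $v$ have two properties.

*(i) For every $t\in[N^b/M,N^{-b}]$, at least $2N^{1-b}$ entries have $\|tv_j\|>N^{-b}$.*

Fix $t$ and put $M'=MN^{4\delta}$. The integers $x$ with $\|tx\|\le2N^{-b}$ lie in intervals of length $4N^{-b}/t$ spaced $1/t$ apart. The sum of $e^{-x^2/M'^2}$ over them is therefore at most $CM'N^{-b}$. Consider the integer vectors with $|v|\le M'\sqrt N$ that have fewer than $2N^{1-b}$ entries outside this set. Weighting them by $e^{N-|v|^2/M'^2}\ge1$ shows that they number at most $(CM'N^{-b})^N$. The expected number that obey the bound of Lemma 2 and lie in $\Lambda$ is at most

$$(CM'N^{-b})^N\big(N^{b/20}/(M\sqrt N)\big)^P\le N^{-bN/2}.$$

A union bound over a grid of $t$ with spacing $1/(MN^2)$ proves (i).

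*(ii) For every prime $p\le N$, at least $2N^{1-b}$ entries of $v$ are not divisible by $p$.*

There are $e^{o(N)}$ choices of $p$ and of a nonzero vector modulo $p$ with smaller support. Given $s^1$, such a vector is annihilated modulo $p$ by all the integer vectors $(s^l-s^1)/2$ with probability at most $(2/3)^{P-1}$. This proves (ii).

Suppose now that the lemma fails at some $t\in\mathcal T$. Fewer than $N^{1-b}$ entries of $v$ are not light. Hence, apart from fewer than $2N^{1-b}$ exceptions, the entries are light and have $\|tv_j\|<N^{-6b}$. By Dirichlet's theorem there are coprime integers $q,q'$ with $1\le q\le N^b$ and $t':=|qt-q'|\le N^{-b}$.

If $t'\ge N^{-2b}/M$, some integer $\ell\le2N^{3b}$ has $\ell t'\in[N^b/M,N^{-b}]$. The unexceptional entries then satisfy $\|\ell t'v_j\|\le\ell qN^{-6b}<N^{-b}$, contrary to (i).

If $t'<N^{-2b}/M$, then $q\ge2$. The unexceptional entries satisfy $\|q'v_j/q\|\le N^{-6b}+N^{-b}/q<1/q$. They are therefore divisible by $q$, contrary to (ii). ∎

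We call $w\in\mathbb Z^J$ *regular* if

$$\sum_{w_j\ \mathrm{light}}\|tw_j\|^2\ge N^{1-40b}\qquad\text{for all }t\in\mathcal T.$$

Let $g_\sigma$ denote the centred isotropic Gaussian density with variance $\sigma^2$ in each direction.

**Lemma 4.** *If $w$ is regular, there are a number $\sigma\ge MN^{1/2-18b}$ and a random vector $Y$ such that, for all $y$,*

$$\mathbb P(S_Jw=y)\le e^{C\varepsilon N}\,2^P\,\mathbb E\,g_\sigma(y-Y).$$

*Proof.* Conditioning on the columns of the entries that are not light only adds a shift, so assume that all entries are light. Put $\sigma_0=|w|$. Regularity at the left end of $\mathcal T$ gives $\sigma_0\ge MN^{1/2-18b}$, and so $|w|_\infty\le N^{-1/3}\sigma_0$.

Let $Z$ be one coordinate of $S_Jw$. For an integer $y$ put $x=(y-\mathbb EZ)/\sigma_0$, and let $\mathbb P'$ be the law tilted by $e^{xZ/\sigma_0}$. Hoeffding's lemma gives

$$\mathbb P(Z=y)\le e^{-x^2/2}\,\mathbb P'(Z=y).$$

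If $|x|\le N^{1/10}$, the signs under $\mathbb P'$ are independent with squared means at most $\varepsilon$. Since $Z$ has fixed parity, Fourier inversion and (7) give

$$\mathbb P'(Z=y)\le\int_{-1/2}^{1/2}\exp\Big[-\frac{1-\varepsilon}2\sum_j\sin^2\pi tw_j\Big]dt\le(1+C\varepsilon)\frac{2}{\sqrt{2\pi}\,\sigma_0}.$$

Here we used $\sin^2\pi tw_j\ge(1-C\varepsilon)(\pi tw_j)^2$ for $|t|\le N^{-2b}/M$, and regularity for the other $t$.

If $|x|>N^{1/10}$, then already $e^{-x^2/2}\le g_{\sigma}(y-\mathbb EZ)$, where $\sigma=(1+\varepsilon)\sigma_0$. In both cases $\mathbb P(Z=y)\le2(1+C\varepsilon)g_\sigma(y-\mathbb EZ)$. Now multiply over the rows. ∎

### B. Upper bounds

Besides the number of lattice points, we need to bound the overlaps between lattice translates of $K\cap E$. Write $h_K(v)=\operatorname{vol}\big(K\cap(K+v)\cap E\big)$.

**Proposition 5.** *Let $K\subset MN^{1/2+3\delta}B$ be convex and non-random. On the events of Lemmas 1 and 3, and outside a further event of probability $e^{-\varepsilon N/2}$, the following holds. If $K\supset x_*+MN^{-3\delta}Q$ for some $x_*\in E$, then*

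$$\mathcal N(K)\le e^\lambda V(K),\qquad \sum_{v\in\Lambda\setminus0}h_K(v)\le e^\lambda V(K)\operatorname{vol}(K\cap E). \tag{11}$$

*Proof. Step 1: the volume is stable.* Put $\rho=MN^{-3\delta}$ and $r=MN^{1/2-8b}$. We claim that

$$\operatorname{vol}\big((K+rB)\cap E\big)\le e^{C\varepsilon N}\operatorname{vol}(K\cap E). \tag{12}$$

The ball $rB$ is covered by the cubes $z+\varepsilon\rho Q$ with $z\in\varepsilon\rho\mathbb Z^N$ and $|z|\le r$. There are at most $(2N+1)^{(r/\varepsilon\rho)^2}\le e^{\varepsilon N}$ of them. By item 4 of Lemma 1, each such $z$ is within $Cr/\sqrt N\le\varepsilon\rho$ of $E$ in the sup norm. So $K+rB$ is covered by $e^{\varepsilon N}$ translates, by vectors of $E$, of the set

$$K+2\varepsilon\rho Q\subset x_*+(1+2\varepsilon)(K-x_*).$$

This gives (12).

*Step 2: averaging a few columns.* Fix $J$ with $|J|\le2N^{1-20b}$, and condition on an $S_I$ of full rank and operator norm at most $C\sqrt N$. Let $H\ge0$ be a function on $E_I$ determined by $S_I$, and put $H^+(z)=\sup_{|z'-z|\le\sqrt N}H(z')$. For $\sigma$ as in Lemma 4 and any $y_0$,

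$$\sum_{x\in\mathbb Z^I}g_\sigma(S_Ix-y_0)H(\Pi_Ix)\le\frac{e^{C\varepsilon N}}{\sqrt{\det S_IS_I^T}}\int_{E_I}H^+ .$$

To see this, let $x'$ range over $x+[0,1]^I$. Then $|S_I(x'-x)|\le CN$, and $N^2/(\varepsilon\sigma^2)\le\varepsilon N$. Hence

$$g_\sigma(S_Ix-y_0)\le e^{C\varepsilon N}g_{\sigma\sqrt{1+\varepsilon}}(S_Ix'-y_0),$$

and it remains to integrate over $x'\in\mathbb R^I$.

There are $e^{o(\varepsilon N)}$ choices of $J$ and of $v_J\in\mathbb Z^J$ with $|v_J|\le r_0$. Apply Lemma 4, then Markov's inequality with the factor $e^{\varepsilon N}$. Except with probability $e^{-2\varepsilon N/3}$, we obtain for all these $J$ at once

$$\sum_{\substack{v\in\Lambda:\ v_J\text{ regular}\\ |v_J|\le r_0}}H(\Pi_Iv)\le\frac{e^{C\varepsilon N}}{D_I}\int_{E_I}H^+. \tag{13}$$

*Step 3: primitive vectors.* Let $v$ be as in Lemma 3, and let $x\in K$. Form $J$ by including each index independently with probability $N^{-20b}$. By Chernoff's bound on a fine grid of $\mathcal T$, the vector $v_J$ is regular with probability $1-o(1)$. Also $|J|\le2N^{1-20b}$ and, by Markov's inequality, $|v_J|,|x_J|\le r_0$ with probability $1-o(1)$. So for every pair $(v,x)$ some $J$ has all these properties.

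Define

$$A=(K+\tfrac r4B)\cap E_I,\qquad A^+=(K+\tfrac r2B)\cap E_I .$$

Both sets depend only on $S_I$. Adding to $A^+$ the unit ball of the orthogonal complement of $E_I$ in $E$, and using (12), gives $\operatorname{vol}A^+\le e^{C\varepsilon N}\operatorname{vol}(K\cap E)$.

If $v\in K$, then $\Pi_Iv\in A$ by (6). Take $H=\mathbf 1_A$ in (13), so that $H^+\le\mathbf 1_{A^+}$, and sum over $J$. This bounds the number of primitive points in $K$ by $e^{C\varepsilon N}V(K)$.

Next suppose that $x$ and $x-v$ both lie in $K\cap E$. Then (6) gives $\Pi_Ix\in A\cap(A+\Pi_Iv)$ and $|x-\Pi_Ix|\le Cr_0$. With $H(z)=\operatorname{vol}(A\cap(A+z))$, Fubini's theorem yields

$$h_K(v)\le\sum_{J:\ v_J\text{ regular},\ |v_J|\le r_0}(Cr_0)^{|J|}H(\Pi_Iv).$$

Since $\int H^+\le(\operatorname{vol}A^+)^2$, (13) bounds the sum of $h_K$ over primitive vectors by $e^{C\varepsilon N}V(K)\operatorname{vol}(K\cap E)$.

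*Step 4: multiples.* A primitive vector has at most $MN$ positive multiples of the lengths in question. Convexity gives $h_K(qv)\le h_K(v)$ for $q\ge1$, which proves the second estimate in (11).

For the first, apply the count of primitive points to $\hat K=\bigcup_{0\le t\le1}tK$, which satisfies the same hypotheses. For $0\le t\le1$ we have $tK\subset K-(1-t)x_*$. Taking $t$ to be a multiple of $1/N$, we see that $\hat K$ is covered by $N+1$ translates of $K+rB$ by vectors of $E$. So $V(\hat K)\le e^{C\varepsilon N}V(K)$ by (12). Finally, $\varepsilon N=o(\lambda)$. ∎

This proves the upper bound in (2).

### C. The dual lattice

The columns of $S$ lie in the lattice $L$ of integer vectors whose coordinates all have the same parity. It has covolume $2^{P-1}$, and its dual is $L^*=\{\theta\in\frac12\mathbb Z^P:\sum_l\theta_l\in\mathbb Z\}$.

Write $u=\Pi u+S^T\theta(u)$, and let $\Gamma=\mathbb Z^N/S^TL^*$. For a Schwartz function $f$ on $E$ and $y\in L$,

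$$\sum_{a\in\mathbb Z^N:\ Sa=y}f(\Pi a)=\frac1D\sum_{u\in\Gamma}\hat f(\Pi u)\,\mathrm e(-\theta(u)\cdot y). \tag{14}$$

Indeed, apply Poisson summation on $\mathbb Z^N$ to $f(\Pi a)\chi(Sa-y)$, where $\chi$ is a narrow bump with $\chi(0)=1$. Then use $\sum_{\theta_0\in L^*}\hat\chi(\theta+\theta_0)=2^{P-1}$.

**Lemma 6.** *Let $r_*=N^{1/2-2\delta}/M$. Whp every class of $\Gamma$ with $|\Pi u|\le r_*$ has a representative with $|u|\le C|\Pi u|$.*

*Proof.* Set aside a block $J$ of $n=\lceil N^{1-\delta}\rceil$ columns, and put $U=MN^\delta$ and $k'=k-n$. Formula (14) for $S_I$ gives

$$\sum_{u\in\Gamma_I}e^{-\pi U^2|\Pi_Iu|^2}=\frac{D_I}{U^{k'}}\sum_{v\in\Lambda_I}e^{-\pi|v|^2/U^2}. \tag{15}$$

By Banaszczyk's inequality [15], at least half of the last sum comes from $|v|\le U\sqrt{k'}$. Apply Proposition 5 to $S_I$ and to the balls of integer radius $R$ between $MN^{1/2-\delta}$ and $U\sqrt N+1$. The ball of radius $R$ in $E_I$ has volume at most $U^{k'}e^{\pi R^2/U^2}$. So each shell $R-1<|v|\le R$ contributes at most $e^{\lambda+C\sqrt N}$ to (15). The innermost ball has volume at most $U^{k'}$, and $D_I\le U^{k'}$, so that ball contributes at most $e^\lambda+1$.

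Thus (15) is at most $e^{2\lambda}$. The number of classes of $\Gamma_I$ with $|\Pi_Iu|\le r_*$ is therefore at most

$$\exp(2\lambda+\pi N^{1-2\delta})=e^{o(n)} .$$

Fix a small constant $\tau>0$. If $\theta$ is at Euclidean distance at least $\tau$ from $\frac12\mathbb Z^P$, then by (7) a fresh column $s$ has $|\mathbb E\,\mathrm e(\theta\cdot s)|\le1-c$, and hence $\mathbb E\|\theta\cdot s\|^2\ge c$. So $d(S_J^T\theta)\ge c\sqrt n$ except with probability $e^{-cn}$. These conditions depend only on $\theta$ modulo $L^*$. By a union bound, whp the vector $\theta_I(u)$ of each class counted above either lies within $\tau$ of $\frac12\mathbb Z^P$ or satisfies this lower bound.

Now let $u\in\mathbb Z^N$ have $|\Pi u|\le r_*$, and put $\theta=\theta(u)$ and $\theta'=\theta_I(u_I)$. Then $|\Pi_Iu_I|\le r_*$, and $|\theta-\theta'|\le Cr_*/\sqrt N$ by Lemma 1. Hence $d(S_J^T\theta')\le Cr_*=o(\sqrt n)$. It follows that $\theta$ is within $2\tau$ of some $\theta_0\in\frac12\mathbb Z^P$.

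For small $\tau$, the vector $u'=u-S^T\theta_0$ has $|u'|^2\le\min(c_1,1/5)N$. If $\sum_l\theta_{0,l}$ were not an integer, every coordinate of $u'$ would lie in $\frac12+\mathbb Z$, which is impossible at this norm. So $\theta_0\in L^*$, and $u'$ is a representative with at most $c_1N$ nonzero entries. Item 3 of Lemma 1, applied outside its support, gives $|\Pi u'|\ge c\sqrt N|\theta(u')|$. Therefore

$$|u'|\le|\Pi u'|+C\sqrt N|\theta(u')|\le C|\Pi u'|.\qquad∎$$

In particular $u\mapsto\Pi u$ identifies $\Gamma$ with the dual lattice of $\Lambda$. It also follows that $S\mathbb Z^N=L$, so that $D$ is the covolume of $\Lambda$.

### D. Lower bound

Let $K$ be as in Theorem 1. Then $K\subset MN^{1/2+\delta}B$, and we work on the event that $K\supset x_*+MN^{-\delta}Q$ for some $x_*\in E$. We may assume $V(K)\ge e^{N^{1-\eta}}$, since otherwise there is nothing to prove. The plan is to freeze a few entries of the instance. Their columns then supply a random right-hand side for the remaining equations.

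*Step 1: choice of the frozen entries.* Fix $\lfloor N/n\rfloor$ disjoint blocks of $n=\lfloor N^{1-20b}\rfloor$ columns, and now put $\rho=MN^{-2\delta}$. For a block $J$ and a regular $w\in\mathbb Z^J$ with $|w|\le r_0$, define the non-random convex set

$$K^w=\{z\in\mathbb R^I:(z,w)+\rho Q\subset K\}.$$

Call $w$ *admissible* if $K^w$ contains a cube of half-side $\rho$ centred on $E_I$. If there are admissible $w$, choose one for which $A=K^w\cap E_I$ has the largest volume. This choice depends only on $S_I$. We claim that, on the event of Lemma 1, some block has

$$\operatorname{vol}A\ge e^{-CN^{1-\delta}}\operatorname{vol}(K\cap E). \tag{16}$$

Let $K'=x_*+(1-4N^{-\delta})(K-x_*)$. Then $K'+4\rho Q\subset K$, and the section of $K'$ by $E$ is smaller than that of $K$ by the factor $(1-4N^{-\delta})^k$. Every $x\in K'$ has $|x_J|\le2MN^\delta\sqrt n$ for some block. By (6) and Fubini's theorem, there are therefore a block $J$ and a point $x\in K'\cap E$ obeying this bound such that the fibre $F=K'\cap(x+E_I)$ satisfies

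$$\operatorname{vol}F\ge N^{-1}(Cr_0)^{-n}\operatorname{vol}(K'\cap E).$$

Choose the $w_j$ independently and uniformly among the integers within $\rho$ of $x_j$. Then $|w|\le r_0$. At least $n/2$ of the $x_j$ have modulus at most $MN^b/2$, and the corresponding $w_j$ are light. For $t\in\mathcal T$,

$$\mathbb E\|tw_j\|^2\ge c\min(1,t^2\rho^2)\ge N^{-5b}.$$

Chernoff's bound on a fine grid of $\mathcal T$ shows that some such $w$ is regular.

By item 4 of Lemma 1 there is $z_0\in\mathbb R^I$ with $(z_0,x_J)\in E$ and $|z_0|_\infty\le\rho$. Every $z\in F-(z_0,x_J)$ lies in $E_I$ and satisfies $(z,w)+3\rho Q\subset K$. So $w$ is admissible, and (16) follows.

*Step 2: conditioning.* We treat each block separately and take a union bound over the blocks. Apply Lemmas 1, 3 and 6 to $S_I$, and Proposition 5 to $S_I$ and the $e^{o(\varepsilon N)}$ sets $K^w$. Condition on an $S_I$ for which all these conclusions hold and for which $\operatorname{vol}A\ge D_I$. The block in (16) satisfies the last inequality, by our assumption on $V(K)$. Parseval's identity on $E_I/\Lambda_I$ and (11) give

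$$\sum_{u\in\Gamma_I}|\hat{\mathbf 1}_A(\Pi_Iu)|^2=D_I\sum_{v\in\Lambda_I}\operatorname{vol}(A\cap(A+v))\le2e^\lambda(\operatorname{vol}A)^2. \tag{17}$$

The remaining randomness is in $y=-S_Jw\in L$. Since $|\mathbb Ey|\le Cr_0\sqrt N$, there is a vector $z_1$, determined by $S_I$, with $S_Iz_1=\mathbb Ey$ and $|z_1|_\infty\le\rho/3$. Put

$$z_2=S_I^T(S_IS_I^T)^{-1}(y-\mathbb Ey).$$

Each coordinate of $z_2$ is a combination of centred signs whose coefficient vector has norm at most $Cr_0/\sqrt N$. By Hoeffding's inequality, $|z_2|_\infty\le\rho/3$ whp. Every solution of $S_Ia=y$ can be written as

$$a=\Pi_I(a-z_1)+z_1+z_2. \tag{18}$$

*Step 3: a test function.* Put $W=MN^{-3\delta}$, and define on $E_I$

$$\psi(z)=g_W(z)\Big[1-\frac1{4N}\sum_{j\in I}\cosh\frac{z_j}W\Big],\qquad f(z)=(\mathbf 1_A*\psi)(z-\Pi_Iz_1).$$

Under $g_W$ each $z_j$ is Gaussian with variance at most $W^2$. Hence

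$$\hat\psi(0)\ge\tfrac12,\qquad|\hat\psi(\xi)|\le2e^{-2\pi^2W^2|\xi|^2}.$$

Clearly $f\le1$. Also $\psi\le0$ outside the cube of half-side $W\ln(8N)\le\rho/3$. So if $S_Ia=y$ and $f(\Pi_Ia)>0$, then (18) places $a$ within $\rho$ of $A$ in the sup norm. For integer $a$, this makes $(a,w)$ a nonzero point of $\Lambda\cap K$. By (14),

$$\mathcal N(K)\ge\frac1{D_I}\sum_{u\in\Gamma_I}\hat f(\Pi_Iu)\,\mathrm e(-\theta_I(u)\cdot y). \tag{19}$$

*Step 4: low frequencies.* The zero class contributes at least $\frac12\operatorname{vol}A$ to the sum in (19). By Lemma 6, the other classes with $|\Pi_Iu|\le r_*/2$ contribute in modulus at most

$$2\operatorname{vol}A\sum_{u\in\mathbb Z^I\setminus0}e^{-cW^2|u|^2}=o(\operatorname{vol}A).$$

*Step 5: high frequencies.* Let $\Psi(y)$ be the part of the sum with $|\Pi_Iu|>r_*/2$. Since $W^2r_*^2=N^{1-10\delta}$, its coefficients satisfy

$$|\hat f(\Pi_Iu)|\le2e^{-N^{1-10\delta}}e^{-2W^2|\Pi_Iu|^2}\,|\hat{\mathbf 1}_A(\Pi_Iu)|.$$

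To bound $\mathbb E|\Psi(y)|^2$, use Lemma 4 to replace the law of $y$ by a mixture of shifted Gaussians on $L$. For any shift $Y$, Poisson summation on $L$ gives

$$\Big|2^{P-1}\sum_{y\in L}g_\sigma(y-Y)\,\mathrm e(-\phi\cdot y)\Big|\le\sum_{\theta_0\in L^*}e^{-\sigma^2|\phi+\theta_0|^2}.$$

Expand the square, and use $2|\xi|^2+2|\xi'|^2\ge|\xi-\xi'|^2$. This yields

$$\mathbb E|\Psi|^2\le e^{C\varepsilon N-2N^{1-10\delta}}\sum_{u,u'\in\Gamma_I}|\hat{\mathbf 1}_A(\Pi_Iu)|\,|\hat{\mathbf 1}_A(\Pi_Iu')|\;\Theta(u-u'),$$

where

$$\Theta(u)=e^{-W^2|\Pi_Iu|^2}\sum_{\theta_0\in L^*}e^{-\sigma^2|\theta_I(u)+\theta_0|^2}.$$

Now $|u|^2\le|\Pi_Iu|^2+CN|\theta_I(u)|^2$, and both $W^2$ and $\sigma^2/(CN)$ exceed $N^\gamma$. Hence

$$\sum_{u\in\Gamma_I}\Theta(u)=\sum_{u\in\mathbb Z^I}e^{-W^2|\Pi_Iu|^2-\sigma^2|\theta_I(u)|^2}\le\sum_{u\in\mathbb Z^I}e^{-N^\gamma|u|^2}\le2 .$$

By Young's convolution inequality and (17), and since $10\delta<b$,

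$$\mathbb E|\Psi|^2\le e^{-N^{1-10\delta}}(\operatorname{vol}A)^2.$$

So $|\Psi|\le\frac18\operatorname{vol}A$ whp, and (19) gives $\mathcal N(K)\ge\operatorname{vol}A/(4D_I)$. Together with (16) and $D_I\le D$, this proves the lower bound in (2), and with it Theorem 1. ∎

## III. SIZE OF THE ENTRIES

To apply Theorem 1 to positive instances we must check its two geometric hypotheses. The outer radius is controlled by

$$|x|\le C|x|_1/\sqrt N\qquad(x\in E). \tag{20}$$

Indeed, if $J$ indexes the $\lfloor c_1N\rfloor$ largest entries of $x$, then $|x_I|\le C|x|_1/\sqrt N$, and Lemma 1 gives $|x_J|\le C|x_I|$.

The inner cube comes from the next lemma, which confirms the value (1) found in [2]. For $m=0$ the threshold goes back to Wendel [18].

**Lemma 7.** *With probability tending to one, the following holds. If $\alpha<\alpha_c(m)$, then $E$ contains a vector with all entries in $[c,1/2]$. If $\alpha>\alpha_c(m)$, then $E$ contains no nonzero nonnegative vector.*

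*Proof.* We use Theorem I of Oymak and Tropp [19]. The statistical dimension of a closed convex cone $\mathcal C\subset\mathbb R^{N+1}$ is

$$\mathfrak d(\mathcal C)=\mathbb E\Big(\max_{x\in\mathcal C,\,|x|=1}g\cdot x\Big)_+^2,$$

where $g$ is standard normal. Suppose $\mathfrak d(\mathcal C)\ge cN$. With probability tending to one, the kernel of an unbiased $P\times(N+1)$ sign matrix meets $\mathcal C\setminus0$ if $\limsup P/\mathfrak d<1$, and misses it if $\liminf P/\mathfrak d>1$.

The matrix $[G\,|\,\mathbf 1]$ from (5) has a kernel with this distribution. Write $\tilde x=(x,\mu\sum_jx_j)$ and $\xi(z)=(z-\Delta)_+$. Equation (1) implies

$$\mathbb E\,z\xi=\mathbb E\xi^2+m^2(\mathbb E\xi)^2=\alpha_c. \tag{21}$$

Let $\alpha<\alpha_c$, and consider the cone $\mathcal C_\omega=\{\tilde x:x\ge0,\ \min_jx_j\ge\omega^2\max_jx_j\}$. Test it with $x_j$ equal to $\xi(g_j)$ clipped to $[\omega,1/\omega]$. The law of large numbers and (21) give $\liminf\mathfrak d(\mathcal C_\omega)/N>\alpha$ for small $\omega$. Hence some $x\in[\omega^2,1]^N$ has $Sx=Xx$, and so $|Sx|\le N^{5/6}$. By item 4 of Lemma 1, a correction of sup norm $O(N^{-1/6})$ moves $x$ into $E$. Rescaling proves the first claim.

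Let $\alpha>\alpha_c$. For $x\ge0$,

$$g\cdot\tilde x\le\sum_j\xi(g_j)x_j+\big(m\sqrt N\,\mathbb E\xi+g_{N+1}\big)\,\mu\sum_jx_j .$$

Cauchy–Schwarz and (21) give $\mathfrak d(\mathcal C_0)\le\alpha_cN+o(N)$. The larger convex cone

$$\mathcal C'=\Big\{x:\operatorname{dist}(x,\mathcal C_0)\le\omega N^{-1/2}\sum_{j\le N}x_j\Big\}$$

then has $\mathfrak d(\mathcal C')\le(\sqrt{\alpha_c}+\omega)^2N+o(N)$, so for small $\omega$ the kernel of $[G\,|\,\mathbf 1]$ misses $\mathcal C'\setminus0$. Suppose $a\in E$ were nonnegative and nonzero. By (5) and the singular value bound of [13], that kernel would contain a vector within $CN^{-1/6}|a|$ of $\tilde a$. By (20) this vector would lie in $\mathcal C'\setminus0$, a contradiction. ∎

*Proof of Theorem 2.* By Lemma 1, $cM\le D^{1/k}\le CM$. We also use Vaaler's theorem [20] that every central section of a unit cube has volume at least one.

(a) By Lemma 7 and Vaaler's theorem, $\operatorname{vol}(K_+\cap E)\ge c^k$. By (20) this volume is at most $C^k$. Hence $\Phi_N=O(1)$. Consider the sets

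$$K_R=\Big\{a:\ a_j>0,\ \sum_ja_j\le NR,\ |a|\le CR\sqrt N\Big\},$$

with $R$ on a geometric grid of ratio $1+1/N$ between $M/\ln N$ and $M\ln N$. By (20) the last constraint is vacuous on $E$. By Lemma 7, $K_R$ contains a cube of half-side $cR$ centred on $E$. So Theorem 1 applies to all these sets at once, with

$$V(K_R)=(R/R_*)^k,\qquad R_*^k=2^{1-P}N^{P/2}e^{-N\Phi_N}.$$

Thus $K_R$ contains no lattice point if $R\le(1-CN^{-\eta})R_*$, and contains one if $R\ge(1+CN^{-\eta})R_*$. This is (3).

(c) The same argument for Euclidean balls shows that the shortest length is asymptotic to the radius at which $V=1$, namely $(1+o(1))\sqrt{k/2\pi e}\,D^{1/k}$. The eigenvalues of $SS^T/N$ lie in $[c,C]$ and follow the Marchenko–Pastur law, since the mean of $S$ has rank at most one. Therefore

$$\frac1P\ln\det\frac{SS^T}N\to-1-\frac{1-\alpha}\alpha\ln(1-\alpha).$$

It follows that $D^{1/k}\sim(1-\alpha)^{-1/2}(N/4e)^\gamma$, which gives (4).

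(b) The inequality $\alpha<2\nu/(1+2\nu)$ is equivalent to $\gamma<\nu$. If also $\alpha<\alpha_c$, apply Theorem 1 to $K=(0,M\ln N]^N$. Lemma 7 and Vaaler's theorem give $V(K)\ge(c\ln N)^k$, so an instance exists. If $\gamma>\nu$, part (c) excludes it. If $\alpha>\alpha_c$, Lemma 7 does. ∎

## IV. CONCLUSION

The volume of the real instances determines when integer ones appear, including the constant factor. In the notation of [2], $\Phi_N$ is the $\beta\to\infty$ limit of $N^{-1}\ln Z+(P/2N)\ln(\beta/\pi)$ at unit mean entry, up to $O(N^{-1}\ln N)$. The replica free energy of that paper therefore predicts a closed form for the constant in (3). We have not proved that prediction, and our results do not depend on it. For balanced partitions, Theorem 2(b) shows that $\frac12\log_2N$ bits per entry already give the full capacity $1/2$, and that no smaller multiple of $\log_2N$ does.

There is also a consequence for the cryptographic motivation of [2]. By (3), the optimum $R_{\min}$ can be estimated within a factor $1+o(1)$ in randomized polynomial time, because volumes of convex bodies can be [21]. Finding an instance appears to be much harder, as the standard binary decomposition shows for $m=0$.

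Let $A$ be a uniform $n\times N$ matrix modulo $2^\ell$, with $n\ell\le P-1$. Write its binary digits as the rows of a $0/1$ matrix $T$, padded with random bits to $P-1$ rows. Take $s^1$ uniform, and put $s^{l+1}_j=s^1_j(1-2T_{lj})$. Then $S$ is a uniform sign matrix. If $Sa=0$, the vector $z_j=s^1_ja_j$ satisfies $Tz=0$, and hence $Az\equiv0\pmod{2^\ell}$.

So an algorithm that finds any nonzero instance with polynomially bounded entries solves Ajtai's short integer solution problem, with polynomial modulus, in dimension of order $N/\log N$. That problem is believed to be intractable because of its reductions from worst-case lattice problems [16,22]. A reduction for linear systems over the integers is given in [23].

Our proof keeps $\alpha$ fixed below one. When $N-P$ is of order $\log N$, the heuristic predicts signed entries with a number of bits proportional to $N$. This is the regime of the phase transition of the NPP itself [3,4], and whether the heuristic survives there remains open.
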